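\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\tilde b}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Global Certification for the Trust-Region Subproblem:\\
Sharp Matrix-Vector Complexity and Progressive Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many matrix-vector products are needed to find a point of the nonconvex trust-region subproblem with stationarity residual at most $\eps$ and shifted Hessian bounded below by $-\delta I$. Normalize the radius and the Hessian norm to one. In high dimension $n$ and at small tolerances, the optimal randomized cost is asymptotic to $(\log n+2\delta/\eps)/\sqrt{8\delta}$ when $2\delta\le\eps\log n$, and to $\sqrt{(\log n)/\eps}$ otherwise. The upper bound holds for every linear term, including the hard case. It is attained by one Lanczos process followed by at most one correction, and the method needs no bound on the Hessian norm. The lower bound, with the same leading constant, applies to all adaptive randomized algorithms. A progressive version delivers the output guarantees of Nguyen's certificate-coupled difference-of-convex algorithm, with a residual smaller by a factor $\log n$, from $O(\delta^{-1/2}\log n)$ products in total. The earlier bound contains an additional term $O(\delta^{-3})$.
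\end{abstract}

\noindent\textbf{Key words.} trust-region subproblem, global optimality certificate, randomized Lanczos, matrix-vector complexity, lower bounds

\smallskip
\noindent\textbf{MSC codes.} 90C20, 90C26, 90C60, 65F15

\section{Introduction}

A feasible point solves the trust-region subproblem (TRS) exactly when it is stationary and the Hessian $A$, shifted by the Lagrange multiplier, is positive semidefinite. The natural target for an iterative method is therefore an \emph{$(\eps,\delta)$-certificate}: a feasible point $x$ with
\begin{equation}\label{eq:cert}
S(x)\le\eps,\qquad \lambda_{\min}(A)+\lambda(x)\ge-\delta,
\end{equation}
where $S(x)$ is the normal-cone residual and $\lambda(x)$ is the least-squares multiplier.

Nguyen \cite{Nguyen} computes such points by coupling the difference-of-convex algorithm (DCA) of \cite{PL} to a persistent Lanczos process. Let $r$ be the radius, let $M\ge\|A\|_2$, and let $p$ be the failure probability. The main theorem of \cite{Nguyen} produces $(r\delta_m,\delta_m)$-certificates along a geometric sequence $\delta_m$. Its work bound at stage $m$ consists of $O(\delta_m^{-3})$ DCA steps, $O(\delta_m^{-2})$ corrections, and a Krylov depth $O((\log(n/p)+m)\sqrt{M/\delta_m})$. Each DCA step costs a product with $A$.

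In this paper we find the optimal number of products for \eqref{eq:cert}, with the two tolerances varying independently. Our method keeps the persistent Krylov subspace and replaces the DCA iteration by a computation with the Lanczos tridiagonal matrix.

\paragraph{Contributions}
First, we identify the complexity together with its leading constant. For small tolerances and $\log(M^2r/(p\eps\delta))=o(\log n)$, it equals $1+o(1)$ times
\begin{equation}\label{eq:answer}
\begin{cases}
\displaystyle\sqrt{\frac{M}{8\delta}}\Bigl(\log n+\frac{2r\delta}{\eps}\Bigr),&2r\delta\le\eps\log n,\\[3mm]
\displaystyle\sqrt{\frac{Mr\log n}{\eps}},&2r\delta\ge\eps\log n.
\end{cases}
\end{equation}
The upper bound is uniform in the linear term, while the lower bound already holds when that term vanishes. Thus the linear term costs nothing to leading order. The bounds match up to an absolute factor once $n$ exceeds a fixed power of $M^2r/(\eps\delta)$.

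Second, with $L=\log(n/p^2)$, a single Lanczos process serves any decreasing tolerance schedule. In particular, it gives
\[
S(x_m)\le r\delta_m/L,\qquad \lambda_{\min}(A)+\lambda(x_m)>-\delta_m
\]
from $O(\min\{n,L\sqrt{M/\delta_m}\})$ products in total, with at most one correction per stage.

Third, $M$ enters only the analysis. Removing it from the input is one of the problems left open in \cite{Nguyen}.

\subsection{Relation to prior work}

For the objective gap, accuracy $\Gamma$ is attainable with $\tilde O(\sqrt{Mr^2/\Gamma})$ products \cite{HK,HNKK,WX}. Carmon and Duchi \cite{CD} prove the bound $O(L\sqrt{Mr^2/\Gamma})$ for a randomized form of the Lanczos trust-region method \cite{GLRT}, and we borrow their random perturbation of the linear term. These results do not give \eqref{eq:answer}. A projected gradient step converts a gap $\Gamma$ into a residual $O(\sqrt{M\Gamma})$, which leads to $O(LMr/\eps)$ products. A convex reformulation that first computes $\lambda_{\min}(A)$ to accuracy $\eps/r$ pays order $\sqrt{Mr/\eps}\,\log n$ for that step alone. The residual estimates of \cite{GS,JW} depend on the conditioning of the optimally shifted Hessian and degenerate in the hard case.

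For extreme eigenvalues, the order $\sqrt{M/\delta}\log n$ is due to Kuczy\'nski and Wo\'zniakowski \cite{KW}; the upper-bound constant $1/\sqrt8$ can be read from \cite[Lemma 3]{CD}. Lower bounds appear in \cite{BN,SAR}, and eigenpair residuals under Krylov information were studied in \cite{Kuc}. Lanczos certificates that avoid an a priori norm bound are developed in \cite{DHV,ROW}.

Several ideas in the proofs have antecedents. The link between the spacing of Ritz values and their convergence underlies the potential-theoretic analysis of Kuijlaars \cite{Kui}. Treating finitely many separated points individually and the remaining interval by a Chebyshev estimate also gives the square-root degree bounds for small-error approximation in \cite{BCWZ}. Moving to the boundary along an approximate eigenvector goes back to Mor\'e and Sorensen \cite{MS}. Our lower bound uses the block Krylov reduction and large multiplicities as in \cite{BN,Chewi}, with a spectrum built from Rakhmanov's constrained equilibrium measure \cite{Rak}. The forms of these tools that we need are proved below.

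\section{Problem Setup and Lanczos Relations}

For $A=A^\top\in\R^{n\times n}$, $n\ge3$, $b\in\R^n$, and $r>0$, consider
\[
q^\star:=\min_{\|x\|\le r}q(x),\qquad q(x):=\tfrac12x^\top Ax+b^\top x,
\]
with solution set $X^\star$. Write $\lambda_1:=\lambda_{\min}(A)$ and fix a corresponding unit eigenvector $v$. Algorithms access $A$ only through products, which are the operations we count. Arithmetic is exact and logarithms are natural.

\subsection{Residual and multiplier}

Following \cite{Nguyen}, let $\lambda(x):=0$ for $\|x\|<r$, let $\lambda(x):=\max\{0,-x^\top(Ax+b)/r^2\}$ for $\|x\|=r$, and let $S(x):=\|Ax+b+\lambda(x)x\|$. By \cite[Theorem 6.1]{Nguyen}, every $(\eps,\delta)$-certificate satisfies
\begin{equation}\label{eq:gap}
0\le q(x)-q^\star\le2r\eps+2r^2\delta.
\end{equation}
For any $M'>0$, we may divide $x$ by $r$, the pair $(A,\delta)$ by $M'$, and the pair $(b,\eps)$ by $M'r$. This preserves \eqref{eq:cert} and makes the radius one. We call it \emph{rescaling by $M'$}.

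\begin{lemma}[Approximate KKT pairs]\label{lem:kkt}
Let $r=1$, $\|x\|\le1$, $\sigma\le0$, and $\sigma(1-\|x\|)=0$. If $\|(A-\sigma I)x+b\|\le\rho$, then $S(x)\le\rho$ and $\lambda(x)\ge-\sigma-\rho$.
\end{lemma}

\begin{proof}
In the interior, $\sigma=\lambda(x)=0$. On the sphere, $\lambda(x)$ minimizes $\|Ax+b+\lambda x\|$ over $\lambda\ge0$, and $-x^\top(Ax+b)\ge-\sigma-\rho$.
\end{proof}

\subsection{A single perturbed Lanczos process}

Let $\tb:=b+\xi g$, where $\xi>0$ and $g$ is uniform on the unit sphere. The density of $v^\top g$ is at most $\sqrt{n/(2\pi)}$. Hence the event
\begin{equation}\label{eq:event}
\Omega:=\{|v^\top\tb|\ge\mu\},\qquad\mu:=\xi p/\sqrt n,
\end{equation}
has probability at least $1-p$. Under rescaling, $\xi$ and $\mu$ are divided by $M'r$, so $\Omega$ is unchanged. The upper bounds use no other probabilistic estimate.

After $k$ products, the Lanczos process started at $\tb$ gives
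\begin{equation}\label{eq:lanczos}
AQ=QT+\beta q_{k+1}e_k^\top,\qquad\tb=\|\tb\|Qe_1.
\end{equation}
Here $Q\in\R^{n\times k}$ has orthonormal columns, $T$ is unreduced tridiagonal, and $\|T\|_2,\beta\le\|A\|_2$. If $\beta>0$, then $q_{k+1}$ is a unit vector orthogonal to $Q$. Breakdown, meaning $\beta=0$, occurs by step $n$.

Let $\theta_1<\dots<\theta_k$ be the eigenvalues of $T$, with orthonormal eigenvectors $y_i$. Set $s_i:=e_k^\top y_i\ne0$, $b_i:=\|\tb\|e_1^\top y_i$, and
\[
f(t):=\|\tb\|\,e_k^\top(T-tI)^{-1}e_1=\sum_{i=1}^k\frac{s_ib_i}{\theta_i-t}.
\]
Then $\sum_i|s_ib_i|\le\|\tb\|$. Since $e_k^\top T^je_1=0$ for $j\le k-2$, we have $f(t)=O(|t|^{-k})$ at infinity.

\begin{lemma}[Overlap bound]\label{lem:overlap}
If $\beta>0$, then $\lambda_1<\theta_1$ and
\[
|v^\top\tb|\le|f(\lambda_1)|\min\{\beta,\ (\theta_1-\lambda_1)/|s_1|\}.
\]
\end{lemma}

\begin{proof}
If $\theta_1=\lambda_1$, then $Qy_1$ minimizes the Rayleigh quotient and is an eigenvector of $A$. This contradicts $\beta s_1\ne0$. By \eqref{eq:lanczos}, $Q^\top v=\alpha(T-\lambda_1I)^{-1}e_k$ with $\alpha=-\beta v^\top q_{k+1}$. Thus $v^\top\tb=\alpha f(\lambda_1)$ and $|\alpha|\le\beta$. Moreover, $|\alpha s_1|/(\theta_1-\lambda_1)=|y_1^\top Q^\top v|\le1$.
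\end{proof}

\section{Resolved Ritz Values and Spectral Decay}\label{sec:decay}

Fix $0<\eta\le1$, $0<\Delta\le\frac12$, and a positive integer $d$. Define
\begin{equation}\label{eq:params}
c:=2\sqrt{\frac{\Delta}{2+\Delta}},\qquad
N:=\frac{(1+\Delta/2)^2}{\eta},\qquad
\ell:=\log\frac{1536k^5}{\eta},\qquad
\zeta:=\frac{8\ell}{d^2}.
\end{equation}
The standing assumptions are that $\Omega$ occurs, that
\begin{equation}\label{eq:standing}
r=1,\quad\|T\|_2\le1,\quad0<\beta\le1,\quad\mu\le1,\quad d\ge\ell,\quad\zeta\le\tfrac1{10},
\end{equation}
and that the depth satisfies
\begin{equation}\label{eq:depth}
k\ge cN+2d,\qquad k\ge\frac{cN}{2}+\frac{\ell+\log(1/\mu)}{c}.
\end{equation}
Nothing is assumed about $\|A\|_2$. Through Section~\ref{sec:filter} we also assume $\|\tb\|\le4$.

\begin{definition}[Resolved Ritz value]
The value $\theta_i$ is \emph{resolved} if $\beta|s_i|\le\eta$, or if $i<k$ and $\theta_{i+1}-\theta_i\le2\eta$.
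\end{definition}

Either alternative will supply a correction direction. Unresolved values are separated and satisfy $|s_i|>\eta$.

\subsection{A maximum-principle estimate}

For a threshold $a\ge-1$ and $t<a$, put
\[
\tau(t):=\sqrt{\frac{a-t}{a+2-t}},\qquad\tau_j:=\tau(\theta_j)\quad(\theta_j<a).
\]
The function $\tau$ is decreasing, and $\tau(a-\Delta)=c/2$. Removable singularities below are filled in by continuity.

\begin{lemma}[Decay of the corner resolvent]\label{lem:decay}
Let $a\ge-1$, $t<a$, and $\tau:=\tau(t)\ge1/k$.
\begin{enumerate}
\item[(a)] If $\theta_1\ge a$, then $|f(t)|\le32k^2e^{-2k\tau}$.
\item[(b)] Suppose $a-\Delta\le\theta_1<a$ and no Ritz value below $a$ is resolved. Let either $t=\theta_i$, or $i=1$ and $a-\Delta\le t<\theta_1$. Then
\[
|(\theta_i-t)f(t)|\le256k^2\exp\bigl(-2k\tau+N\mathcal I(\tau)\bigr),
\]
for a function $\mathcal I$ satisfying $\mathcal I(\tau)\le2c\tau$ and $\mathcal I(c/2)=c^2/2$.
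\end{enumerate}
\end{lemma}

\begin{proof}
The map $t(z)=a+1-(z+z^{-1})/2$ takes the punctured unit disk onto $\mathbb C\setminus[a,a+2]$. A real point $t<a$ corresponds to $z=(1-\tau)/(1+\tau)\le e^{-2\tau}$.

If $\theta_j\ge a$, write $\theta_j=a+1-\cos\phi_j$. Then
\[
|\theta_j-t(z)|^{-1}=\frac{2|z|}{|1-2z\cos\phi_j+z^2|}\le\frac2{(1-|z|)^2}.
\]
If $\theta_j=t(z_j)<a$, the Blaschke factor $B_j(z):=(z_j-z)/(1-zz_j)$ satisfies $|B_j|\le1$ and
\begin{equation}\label{eq:blaschke}
\frac{B_j(z)}{\theta_j-t(z)}=\frac{2zz_j}{(1-zz_j)^2}.
\end{equation}
Consequently $H(z):=f(t(z))\prod_{\theta_j<a}B_j(z)$ is holomorphic in the disk, vanishes to order at least $k$ at zero, and obeys $|H(z)|\le8(1-|z|)^{-2}$. The maximum principle for $H(z)/z^k$ gives
\[
|H(z)|\le32k^2|z|^k\qquad(|z|\le1-1/k).
\]
This range contains our point, because $1-z\ge\tau\ge1/k$. Part (a) follows.

In part (b), all relevant values of $\tau$ are at most $c/2<1/2$, so $z,z_i>1/4$. Also $|B_j(z)|=|\tau-\tau_j|/(\tau+\tau_j)$. Therefore \eqref{eq:blaschke} yields
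\[
|(\theta_i-t)f(t)|\le256k^2\exp\Bigl(-2k\tau+\sum_{j\ne i,\ \theta_j<a}G(\tau_j^2)\Bigr),
\qquad G(y):=\log\frac{\tau+\sqrt y}{|\tau-\sqrt y|}.
\]
On $[a-\Delta,a)$ the derivative of $\tau(\cdot)^2$ has modulus at least $2/(2+\Delta)^2$. Hence the points $\tau^2$ and $\tau_j^2$, $j\ne i$, lie in $[0,c^2/4]$ and are mutually at least $1/N$ apart. Attach to each $\tau_j^2$ the adjacent interval of length $1/N$ on the side facing $\tau^2$. These intervals have disjoint interiors, and $G\ge0$ increases toward $\tau^2$ from both sides. The sum is thus at most $N\mathcal I(\tau)$, where
\[
\mathcal I(\tau):=\int_0^{c^2/4}G(y)\,dy=c\tau+\Bigl(\frac{c^2}4-\tau^2\Bigr)\log\frac{c+2\tau}{c-2\tau}.
\]
The last term vanishes at $\tau=c/2$. It is at most $c\tau$ in general, since $\operatorname{artanh}s\le s/(1-s^2)$.
\end{proof}

\subsection{The first resolved value}

\begin{proposition}[Location and left tail]\label{prop:location}
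A resolved Ritz value exists, and the smallest one, $\theta_J$, satisfies $\theta_J<\lambda_1+\Delta$. Whenever $\theta_J-\theta_i\ge\ell^2/d^2$,
\begin{equation}\label{eq:tail}
|b_i|\le\frac{256k^2}{\eta}\exp\bigl(-2d\sqrt{\theta_J-\theta_i}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Suppose no Ritz value below $\lambda_1+\Delta$ is resolved. By \eqref{eq:depth}, $c/2\ge1/k$ and $e^{-kc+Nc^2/2}\le\mu e^{-\ell}$.

If $\theta_1\ge\lambda_1+\Delta$, apply Lemma~\ref{lem:decay}(a) with $a=\theta_1$ and $t=\lambda_1$. Together with Lemma~\ref{lem:overlap}, it gives $\mu\le32k^2e^{-kc}<\mu$. Otherwise, apply part (b) with $a=\lambda_1+\Delta$ and $t=\lambda_1$ to get
\[
\eta\mu\le|s_1||v^\top\tb|\le|(\theta_1-\lambda_1)f(\lambda_1)|\le256k^2\mu e^{-\ell}<\eta\mu.
\]
Both cases are contradictory, which proves the first assertion.

For \eqref{eq:tail}, use part (b) with $a=\theta_J<\theta_1+\Delta$ and $t=\theta_i$. Here $\tau_i\ge\frac12\sqrt{\theta_J-\theta_i}\ge1/k$, and
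\[
\eta|b_i|\le|s_ib_i|\le256k^2e^{-2\tau_i(k-cN)}\le256k^2e^{-4d\tau_i}.\qedhere
\]
\end{proof}

\section{Certificate Extraction and the Algorithm}

The value $\theta_J$ may exceed $\lambda_1$ by much more than $\eta$. We must therefore handle the linear term at shifts where $T-\sigma I$ is indefinite or singular. By \eqref{eq:tail}, the weights $b_i$ become negligible a short distance to the left of $\theta_J$. This allows a polynomial of low degree to do the job.

\subsection{A pair of polynomial paths}\label{sec:filter}

Let $P(t):=\mathsf T_d(1-t/8)$, where $\mathsf T_d$ is the Chebyshev polynomial. The square roots of its zeros are $4\sin((2j-1)\pi/(4d))$, $1\le j\le d$, with increments at most $2\pi/d$. Since $2\pi\le\ell\le d$, there is a zero $t_*$ with
\[
\ell/d\le\sqrt{t_*}\le2\ell/d\le2.
\]
Define the polynomials
\[
F(u):=\frac{P(u+t_*)}{uP'(t_*)},\qquad h(u):=\frac{1-F(u)^2}{u},\qquad\varphi_\pm:=-h\pm F^2/\zeta,
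\]
noting that $F(0)=1$. Put
\[
y_\pm(\sigma):=\|\tb\|\,\varphi_\pm(T-\sigma I)e_1,\qquad\psi(\sigma):=\max\{\|y_+(\sigma)\|,\|y_-(\sigma)\|\}.
\]
The degree of $\varphi_\pm$ is $2d-2\le k-2$, so $e_k^\top y_\pm(\sigma)=0$.

\begin{lemma}[Residual along the paths]\label{lem:paths}
For $-7\le\sigma\le\theta_J$ and either sign,
\[
\|(A-\sigma I)Qy_\pm(\sigma)+\tb\|\le9\zeta\psi(\sigma)+\zeta.
\]
Moreover, $\psi(-7)<1$.
\end{lemma}

\begin{proof}
The Christoffel--Darboux formula gives
\[
F(t-t_*)=\frac1d\Bigl(1+2\sum_{j=1}^{d-1}\mathsf T_j(1-t_*/8)\,\mathsf T_j(1-t/8)\Bigr),
\]
and $|P'(t_*)|=d/\sqrt{t_*(16-t_*)}\ge1/\zeta$. Hence
\begin{equation}\label{eq:F}
|F(u)|\le2,\qquad|uF(u)|\le\zeta\qquad(-t_*\le u\le16-t_*).
\end{equation}
For $u<-t_*$, Chebyshev's extremal inequality shows that both bounds hold after multiplication by $\mathsf T_d(1+|u|/8)\le e^{d\sqrt{|u|}/2}$.

Let $u_i:=\theta_i-\sigma\le8$. By \eqref{eq:lanczos}, the residual lies in the range of $Q$, and its coordinate along $Qy_i$ is $F(u_i)^2(1\pm u_i/\zeta)b_i$.

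First consider indices with $u_i\ge-t_*$. Put $W:=(h^2+F^4/\zeta^2)^{1/2}$. The identity $1=F^2+uh$ implies $1\le(\zeta+|u|)W$. By \eqref{eq:F},
\[
F^2(1+|u|/\zeta)\le F^2(\zeta+|u|)^2W/\zeta\le9\zeta W.
\]
Since $\sum_iW(u_i)^2b_i^2=\frac12(\|y_+\|^2+\|y_-\|^2)$, these coordinates have total norm at most $9\zeta\psi(\sigma)$.

For the other indices, $\ell^2/d^2<|u_i|\le\theta_J-\theta_i$. By \eqref{eq:tail}, each such coordinate is at most
\[
6e^{d\sqrt{|u_i|}}|b_i|\le1536k^2\eta^{-1}e^{-\ell}=k^{-3}.
\]
Their total norm is at most $k^{-5/2}\le\zeta$, which proves the estimate.

At $\sigma=-7$, the residual of the longer vector is at least $6\psi(-7)-4$. Thus $\psi(-7)\le(4+\zeta)/(6-9\zeta)<1$.
\end{proof}

\subsection{One correction suffices}

\begin{proposition}[Extraction]\label{prop:extract}
Suppose $\Omega$ occurs. Assume either that $r=1$ and $\beta=0$, or that \eqref{eq:standing} and \eqref{eq:depth} hold. For every value of $\|\tb\|$, one can construct, without further products, a feasible $x$ and a shift $\sigma\le0$ with
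\[
\sigma(1-\|x\|)=0,\qquad\|(A-\sigma I)x+\tb\|\le\eta+10\zeta,\qquad\sigma<\lambda_1+\Delta+\eta.
\]
If $\beta=0$, the residual is zero and $\sigma\le\lambda_1$.
\end{proposition}

\begin{proof}
\emph{Case I: $\beta=0$ or $\|\tb\|>4$.} Solve the $k$-dimensional TRS with data $(T,\|\tb\|e_1)$. Let $y$ be a solution and $\lambda$ its multiplier, and take $x=Qy$, $\sigma=-\lambda$.

If $\beta=0$, the residual vanishes. The Krylov space is invariant and $v^\top\tb\ne0$, so $\lambda_1=\theta_1\ge\sigma$.

Otherwise $1+\lambda\ge\|\tb\|>4$. For $t\le-\lambda$, the Neumann series gives
\[
|f(t)|\le(1+\lambda)\sum_{j\ge k-1}\lambda^{-j-1}\le6\cdot3^{-k}\le6\mu e^{-\ell}<\min\{\mu,\zeta\},
\]
where we used \eqref{eq:depth} and $c<1$. The residual equals $\beta|f(-\lambda)|<\zeta$, and Lemma~\ref{lem:overlap} excludes $\lambda_1\le-\lambda$.

In the remaining cases let $\sigma_0:=\min\{\theta_J,0\}$. Every shift chosen below is at most $\theta_J+\eta$, so the bound on $\sigma$ follows from Proposition~\ref{prop:location}.

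\emph{Case II: $\psi(\sigma_0)\ge1$.} By continuity, choose $\sigma\in(-7,\sigma_0]$ with $\psi(\sigma)=1$. Take $x=Qy_\pm(\sigma)$ with a sign giving norm one. The residual is at most $10\zeta$.

From now on $\psi(\sigma_0)<1$. Set $y:=y_+(\sigma_0)$, so that $\|y\|<1$ and $Qy$ has residual at most $10\zeta$ at $\sigma_0$.

\emph{Case III: $\theta_J\ge-\eta$.} Take $x=Qy$ and $\sigma=0$. The change of shift adds at most $\eta$ to the residual.

\emph{Case IV: $\theta_J<-\eta$ and $\beta|s_J|\le\eta$.} Choose $t$ with $\|y+ty_J\|=1$ and $ty_J^\top y\ge0$. Then $|t|\le1$. Take $x=Q(y+ty_J)$ and $\sigma=\theta_J$. The residual changes by $t\beta s_Jq_{k+1}$, whose norm is at most $\eta$.

\emph{Case V: $\theta_J<-\eta$ and $\chi:=(\theta_{J+1}-\theta_J)/2\le\eta$.} Put
\[
w:=s_{J+1}y_J-s_Jy_{J+1},\qquad\sigma:=\theta_J+\chi<0.
\]
Then $e_k^\top w=0$ and $(T-\sigma I)w=-\chi(w+2s_Jy_{J+1})$. The equation $\|y+tw\|=1$ has a root of each sign. Choose one with $ts_Jy_{J+1}^\top y\le0$, and take $x=Q(y+tw)$. The residual changes by $-\chi Q(y+tw+2ts_Jy_{J+1})$. Since $y_{J+1}^\top w=-s_J$,
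\[
\|y+tw+2ts_Jy_{J+1}\|^2=1+4ts_Jy_{J+1}^\top y\le1.
\]
The change therefore has norm at most $\eta$. As $\theta_J$ is resolved, the cases are exhaustive.
\end{proof}

\subsection{The certification method}

\begin{algo}[Single-process certification]\label{alg:main}
The inputs are the product oracle, $b$, $r$, $\eps,\delta>0$, $p\in(0,1)$, $\gamma\in(0,\frac18]$, and $0<\xi\le\gamma^2\min\{\eps,r\delta\}$. Set $L:=\log(n/p^2)$ and draw $\tb=b+\xi g$. For $k=1,2,\dots$:
\begin{enumerate}
\item Perform Lanczos step $k$. For the rest of this iteration, rescale by
\[
M_k:=\max\{\|T\|_2,\ \beta,\ 2\delta,\ \eps/r\}.
\]
\item Set
\[
\eps':=\min\{\eps,\gamma\delta\},\qquad\eta:=(1-2\gamma)\eps',\qquad\Delta:=(1-2\gamma)\min\{\delta,\eps L/2\}.
\]
Evaluate \eqref{eq:params} with $d:=\lceil\ell+\sqrt{80\ell/(\gamma\eps')}\,\rceil$.
\item If $\beta=0$ or \eqref{eq:depth} holds, stop and return the point of Proposition~\ref{prop:extract} in the original units.
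\end{enumerate}
If an instruction cannot be executed, which can happen only outside $\Omega$, return $0$.
\end{algo}

\section{Fixed-Tolerance Certification and Complexity}

For $L,\eps,\delta>0$, define
\begin{equation}\label{eq:Phi}
\Phi(L,\eps,\delta):=\min_{0<D\le\delta}\Bigl(\frac L{\sqrt{8D}}+\frac{\sqrt{D/2}}{\eps}\Bigr)
=\begin{cases}(L+2\delta/\eps)/\sqrt{8\delta},&2\delta\le\eps L,\\ \sqrt{L/\eps},&2\delta\ge\eps L.\end{cases}
\end{equation}
The minimizer is $D=\min\{\delta,\eps L/2\}$, where the first summand is at least the second. It follows that
\begin{equation}\label{eq:Phi-facts}
\Phi(L,\eps,\delta)=\Theta\bigl(L/\sqrt\delta+\sqrt{L/\eps}\bigr),\qquad\Phi(L,\eps/s,\delta/s)=\sqrt s\,\Phi(L,\eps,\delta).
\end{equation}
All implied constants in this paper are absolute.

\begin{theorem}[Upper bound]\label{thm:upper}
On $\Omega$, the output of Algorithm~\ref{alg:main} satisfies $S(x)\le\eps$ and $\lambda_1+\lambda(x)>-\delta$. For any $M\ge\max\{\|A\|_2,2\delta,\eps/r\}$, the number of products never exceeds
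\begin{equation}\label{eq:upper}
\min\Bigl\{n,\ \Bigl(1+C\gamma+\frac{C\ell_0}{\gamma^3L}\Bigr)\Phi\Bigl(L,\frac\eps{Mr},\frac\delta M\Bigr)+CL\Bigr\},
\qquad\ell_0:=\log\frac{LMr}{\xi},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Work in the units of iteration $k$. The parameter choices give $10\zeta\le\gamma\eps'$ and $\xi\le\gamma\eps'$, and they give \eqref{eq:standing} when $\beta>0$. For the unperturbed vector $b$, the extracted pair has residual at most $\eta+10\zeta+\xi\le\eps'$. Lemma~\ref{lem:kkt} yields $S(x)\le\eps$ and
\[
\lambda_1+\lambda(x)>-(\Delta+\eta+\eps')\ge-\delta.
\]

For the count, let $D:=\min\{\delta,\eps L/2\}\le\frac12$ and $\Phi_k:=\Phi(L,\eps,\delta)$. Then $\sqrt{2D}/\eps\le\Phi_k$, $D\Phi_k\le L$, and $L\le2\Phi_k$. Put $\ell':=\ell+\log(1/\xi)$. Using $\log(1/\mu)=L/2+\log(1/\xi)$, $1/\eps'\le1/\eps+1/(\gamma\delta)$, and \eqref{eq:Phi-facts}, we obtain
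\begin{align*}
cN&\le(1+O(\gamma+D))\frac{\sqrt{2D}}{\eps}+O\Bigl(\frac{\Phi_k}{\gamma L}\Bigr),\\
\frac{\ell+\log(1/\mu)}c&\le(1+O(\gamma+D))\frac L{\sqrt{8D}}+O\Bigl(\frac{\ell'\Phi_k}L\Bigr),\\
d&=O\Bigl(\frac\ell L+\sqrt{\frac{\ell}{\gamma^2L}}\Bigr)\Phi_k=O\Bigl(\gamma+\frac\ell{\gamma^3L}\Bigr)\Phi_k.
\end{align*}
So both right-hand sides in \eqref{eq:depth} are at most
\[
\bigl(1+C_1\gamma+C_1\ell'/(\gamma^3L)\bigr)\Phi_k+C_1L
\]
for an absolute constant $C_1$. Since $M_k\le M$, the number $\Phi_k$ is at most the value of $\Phi$ in \eqref{eq:upper}, and $\ell'\le5\log k+O(\ell_0)$.

Let $K$ be the ceiling of the second entry of the minimum in \eqref{eq:upper}. In the original units, each of $1/\gamma$, $M/\delta$, and $Mr/\eps$ is at most $Mr/\xi$. Hence $\log K\le\log C+O(\ell_0)$, and at $k=K$ we have $\ell'=O((1+\log C)\ell_0)$. For a sufficiently large absolute $C$, the test \eqref{eq:depth} thus succeeds at step $K$ if the algorithm has not stopped before. Enlarging $C$ absorbs the ceiling, and breakdown gives the bound $n$.
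\end{proof}

\section{A Matching Lower Bound}

In this section $M=r=1$ and $b=0$. We construct a spectrum on which no polynomial of low degree yields a certificate, and then pass to adaptive algorithms.

\subsection{Separated nodes}

\begin{lemma}[Discrete uncertainty inequality]\label{lem:uncertainty}
If real points $t_i$ are mutually at least $2\eta$ apart and $\sum_iz_i=0$, then $\sum_i(t_i-\sigma)^2z_i^2\ge\eta^2\sum_iz_i^2$ for every $\sigma\in\R$.
\end{lemma}

\begin{proof}
Take $\eta=1$ and $\sigma=0$. The claim is immediate unless some point, necessarily unique, lies in $(-1,1)$. Call it $t_0=u$. Separation and telescoping give
\[
\sum_{i\ne0}\frac1{t_i^2-1}\le\sum_{j\ge1}\Bigl(\frac1{(2j+u)^2-1}+\frac1{(2j-u)^2-1}\Bigr)=\frac1{1-u^2}.
\]
Applying Cauchy--Schwarz to $z_0=-\sum_{i\ne0}z_i$ yields $(1-u^2)z_0^2\le\sum_{i\ne0}(t_i^2-1)z_i^2$, as required.
\end{proof}

\begin{lemma}[Choice of nodes]\label{lem:nodes}
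Let $N>0$ and $0<\delta'\le\frac38$. Let $K\ge1$ be an integer, $k:=K+1$, and $c:=\min\{\sqrt{2\delta'},K/N\}$. There are points $-1=t_1<\dots<t_k=1$ such that:
\begin{enumerate}
\item[(a)] $t_{i+1}-t_i\ge2/N$ whenever $t_{i+1}\le-1+\delta'$;
\item[(b)] the products $\pi_i:=\prod_{j\ne i}(t_i-t_j)$ satisfy
\[
\frac{\max_i|\pi_i|}{\min_i|\pi_i|}\le4e^4k^4\exp\Bigl(\frac{Kc-Nc^2/2}{1-c^2}\Bigr).
\]
\end{enumerate}
\end{lemma}

The construction is given in Appendix~\ref{app:nodes}.

\subsection{From adaptive products to polynomials}

The next lemma is a form of the reduction in \cite{BN,Chewi}.

\begin{lemma}[Krylov coupling]\label{lem:coupling}
Let $\Lambda$ be symmetric, $U$ Haar orthogonal, and $A=U^\top\Lambda U$. Let $x$ be the output of a deterministic algorithm after $K-1$ products. There is a coupling with independent standard Gaussian vectors $g_1,\dots,g_K$ such that, almost surely, $Ux=\sum_{j=1}^KP_j(\Lambda)g_j$ for some polynomials $P_j$ of degree at most $K-1$.
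\end{lemma}

\begin{proof}
We generate $U$ gradually. At each time it is specified on a subspace $E$, initially $\{0\}$, and is conditionally uniform among its orthogonal extensions.

At query $j$, with query vector $x_j$, draw $g_j$. If $x_j\notin E$, map its normalized component orthogonal to $E$ to the normalized projection of $g_j$ onto $(UE)^\perp$, and enlarge $E$. This image has the correct conditional distribution, and $Ux_j$ is now known. If $\Lambda Ux_j\notin UE$, extend $U^\top$ to that vector in the same way, using separate randomness. This determines the answer $Ax_j$.

By induction, after answer $j$ the space $UE$ lies in $\operatorname{span}\{\Lambda^ig_l:0\le i\le j,\ l\le j\}$. Treat the output as query $K$ and omit its answer.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1$ and $0<\delta,\gamma\le\frac14$. Put $L_0:=\log n$ and $D_0:=\min\{\delta,\eps L_0/2\}$, and assume
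\begin{equation}\label{eq:dimension}
\gamma^2L_0\ge C\log\frac{L_0}{\eps\delta}.
\end{equation}
Suppose a randomized algorithm uses at most
\begin{equation}\label{eq:lower}
(1-3\gamma)(1-3D_0)\Phi(L_0,\eps,\delta)-2
\end{equation}
products. Then, on some instance with $\|A\|_2=r=1$ and $b=0$, it returns an $(\eps,\delta)$-certificate with probability at most $1/n$.
\end{theorem}

\begin{proof}
\emph{Parameters.} We may assume that $C\ge2$, so $\gamma^2L_0\ge2$, and that \eqref{eq:lower} is nonnegative. Set
\[
\delta':=(1+2\gamma)\delta,\qquad L':=(1-\gamma)(1-3D_0)L_0,\qquad
\eta:=\begin{cases}(1+2\gamma)\eps,&\eps<\gamma\delta,\\1,&\eps\ge\gamma\delta,\end{cases}
\]
and $N:=1/\eta$, $K:=\lfloor\Phi(L',\eta,\delta')\rfloor$. We claim that
\[
\Phi(L',\eta,\delta')\ge\frac{L'\,\Phi(L_0,\eps,\delta)}{L_0(1+\gamma)\sqrt{1+2\gamma}}\ge(1-3\gamma)(1-3D_0)\Phi(L_0,\eps,\delta).
\]
For $\eps<\gamma\delta$, the first inequality follows from \eqref{eq:Phi} and \eqref{eq:Phi-facts}. For $\eps\ge\gamma\delta$, use $\Phi(L',\eta,\delta')\ge L'/\sqrt{8\delta'}$ and $\Phi(L_0,\eps,\delta)\le(L_0+2/\gamma)/\sqrt{8\delta}$. The second inequality is elementary. We may thus pad the algorithm to exactly $K-1$ products.

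Take $c$, $k$, and the nodes from Lemma~\ref{lem:nodes}. Substituting $D=c^2/2$ in \eqref{eq:Phi} and using $Nc\le K$ gives
\[
Nc^2\le2Kc-Nc^2\le L'.
\]
We have $c^2\le3\delta$. If $\eps<\gamma\delta$, then also $c^2\le\eta L_0\le\frac32\eps L_0$; otherwise $D_0=\delta$. In both cases $c^2\le3D_0$, and hence
\begin{equation}\label{eq:exponent}
(2Kc-Nc^2)/(1-c^2)\le(1-\gamma)\log n.
\end{equation}

\emph{Weights.} Let $\vartheta:=\gamma\eps/2$. Put $a_i:=1$ if $t_i<-1+\delta'$, and $a_i:=\vartheta/\sqrt k$ otherwise. Let $w_i$ be the probability weights proportional to $(a_i\pi_i)^{-2}$. By Lemma~\ref{lem:nodes}(b) and \eqref{eq:exponent},
\begin{equation}\label{eq:weights}
nw_i\ge\frac{n^\gamma\vartheta^2}{16e^8k^{10}}.
\end{equation}

Let $P$ have degree at most $k-2$, and put $z_i:=P(t_i)/(a_i\pi_i)$. Then $z_i^2$ is proportional to $w_iP(t_i)^2$. Lagrange interpolation gives $\sum_ia_iz_i=0$. Consequently $\kappa:=\sum_{t_i<-1+\delta'}z_i$ satisfies $|\kappa|\le\vartheta\|z\|$.

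If $\eps\ge\gamma\delta$, Lemma~\ref{lem:nodes}(a) shows that $t_1$ is the only node below $-1+\delta'$. Thus $z_1=\kappa$ and
\begin{equation}\label{eq:mean}
\sum_iw_i(t_i+1)P(t_i)^2\ge\delta'(1-\vartheta^2)\sum_iw_iP(t_i)^2.
\end{equation}

If $\eps<\gamma\delta$, let $\sigma\in[-1,-1+\delta]$ and $R:=\operatorname{diag}(t_i-\sigma)$. Lemma~\ref{lem:uncertainty} applies to the coordinates of $z-\kappa e_1$ with $t_i<-1+\delta'$. The other nodes satisfy $t_i-\sigma\ge2\gamma\delta\ge\eta$. Hence $\|R(z-\kappa e_1)\|\ge\eta\|z-\kappa e_1\|$, and so $\|Rz\|\ge(\eta-2\vartheta)\|z\|$. In other words,
\begin{equation}\label{eq:variance}
\sum_iw_i(t_i-\sigma)^2P(t_i)^2\ge(1+\gamma)^2\eps^2\sum_iw_iP(t_i)^2.
\end{equation}

\emph{The random instance.} Choose integers $n_i$ with sum $n$ and $|n_i-nw_i|\le1$. Let $\Lambda$ be diagonal, with $t_i$ repeated $n_i$ times. Fix the internal randomness of the algorithm and apply Lemma~\ref{lem:coupling}. Let $G_i\in\R^{n_i\times K}$ consist of the rows of $[g_1,\dots,g_K]$ belonging to $t_i$.

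All singular values of $G_i$ are within $\sqrt K+s$ of $\sqrt{n_i}$, except with probability $2e^{-s^2/2}$ \cite[Theorem II.13]{DS}. Take $s^2=2\log(2kn)$. The numbers $k$, $s$, $1/\gamma$, and $1/\vartheta$ are bounded by fixed powers of $L_0/(\eps\delta)$. By \eqref{eq:dimension} and \eqref{eq:weights}, a large $C$ therefore makes $nw_i$ exceed any prescribed constant multiple of $(k+s^2)/\gamma^2$. With probability at least $1-1/n$ we then have, for all $i$,
\[
(1-\gamma/4)nw_iI\preceq G_i^\top G_i\preceq(1+\gamma/4)nw_iI.
\]
Block $i$ of $Ux$ is $G_i(P_j(t_i))_{j\le K}$. On this event, for $x\ne0$ and any function $\phi$ that is nonnegative on the nodes,
\begin{equation}\label{eq:transfer}
\frac{x^\top\phi(A)x}{\|x\|^2}\ge(1-\gamma/2)\frac{\sum_{i,j}w_i\phi(t_i)P_j(t_i)^2}{\sum_{i,j}w_iP_j(t_i)^2}.
\end{equation}

Suppose $x$ is a certificate. Since $\lambda_1=-1$, we have $\lambda(x)\ge1-\delta>0$. Thus $\|x\|=1$, $\sigma:=x^\top Ax=-\lambda(x)\le-1+\delta$, and $\|(A-\sigma I)x\|\le\eps$. If $\eps\ge\gamma\delta$, then \eqref{eq:mean} and \eqref{eq:transfer} give $\sigma+1\ge(1+2\gamma)(1-\gamma)\delta>\delta$. If $\eps<\gamma\delta$, then \eqref{eq:variance} and \eqref{eq:transfer} give $\|(A-\sigma I)x\|^2\ge(1-\gamma/2)(1+\gamma)^2\eps^2>\eps^2$. Either is a contradiction.

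Averaging over the internal randomness and over $U$ gives a fixed matrix with success probability at most $1/n$.
\end{proof}

\section{Progressive Certification}

\subsection{Persistence across accuracy stages}

Let $(\eps_m)$ and $(\delta_m)$ be positive nonincreasing sequences, and put $\kappa_m:=\min\{\eps_m/r,\delta_m\}$. The \emph{progressive method} fixes
\[
\gamma=\tfrac18,\qquad\xi=\frac{r\kappa_0}{64n^2},
\]
and draws $\tb$ once. While $\kappa_m\ge\kappa_0/n^2$, it obtains $x_m$ from Algorithm~\ref{alg:main} with tolerances $(\eps_m,\delta_m)$, reusing all earlier Lanczos steps. When this inequality first fails, it recovers $A$ with $n$ products and returns an exact solution from then on.

\subsection{Main results}

Let $\mathcal Q$ denote the least worst-case number of products with which a randomized algorithm returns an $(\eps,\delta)$-certificate, with probability at least $1-p$, on every instance of dimension $n$ and radius $r$ with $\|A\|_2\le M$.

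\begin{theorem}[Optimal global certification]\label{thm:main}
Let $n\ge3$, $0<p<1$, and $L=\log(n/p^2)$.
\begin{enumerate}
\item With probability at least $1-p$, all outputs of the progressive method satisfy
\[
S(x_m)\le\eps_m,\qquad\lambda_{\min}(A)+\lambda(x_m)>-\delta_m,\qquad0\le q(x_m)-q^\star\le2r\eps_m+2r^2\delta_m.
\]
If both tolerances tend to zero, then $q(x_m)\to q^\star$ and $\dist(x_m,X^\star)\to0$.

\item For every $M\ge\max\{\|A\|_2,\delta_0,\eps_0/r\}$, the total number of products through stage $m$ is
\begin{equation}\label{eq:total}
O\Bigl(\min\Bigl\{n,\ L\sqrt{\frac M{\delta_m}}+\sqrt{\frac{MrL}{\eps_m}}\Bigr\}\Bigr).
\end{equation}
The method does not use $M$, and it makes at most one correction per stage.

\item Let $\bar\eps:=\eps/(Mr)\le1$, $\bar\delta:=\delta/M\le\frac14$, and $p\le\frac12$. There is an absolute constant $C$ such that, if $n\ge(\bar\eps\bar\delta)^{-C}$ and $p\ge1/n$, then
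\[
\mathcal Q=\Theta\bigl(L/\sqrt{\bar\delta}+\sqrt{L/\bar\eps}\bigr).
\]
Along any sequence of parameters with $\log(1/(p\bar\eps\bar\delta))=o(\log n)$ and $\min\{\bar\delta,\bar\eps\log n\}\to0$,
\[
\mathcal Q=(1+o(1))\,\Phi(\log n,\bar\eps,\bar\delta),
\]
which is \eqref{eq:answer}.
\end{enumerate}
\end{theorem}

\begin{proof}
Every stage that calls Algorithm~\ref{alg:main} has $\xi\le\gamma^2r\kappa_m$ and uses the same event $\Omega$. The inequalities in item 1 follow from Theorem~\ref{thm:upper} and \eqref{eq:gap}. If the tolerances vanish, every cluster point is optimal, and compactness gives convergence in distance.

For item 2, the total never exceeds $2n$. If $\kappa_m<M/n^2$, the second entry of the minimum in \eqref{eq:total} is at least $n$, so the bound holds. Otherwise the exact solve has not occurred, and $Mr/\xi\le64n^4$. Apply Theorem~\ref{thm:upper} with $2M$, for which $\ell_0=O(L)$. The total is the largest depth requested so far, and \eqref{eq:Phi-facts} gives \eqref{eq:total}. Only Cases IV and V of Proposition~\ref{prop:extract} contain a correction.

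In item 3, the upper order bound follows from item 2. The lower order bound is Theorem~\ref{thm:lower} with $\gamma=\frac14$, whose hypothesis holds when $n\ge(\bar\eps\bar\delta)^{-C}$ and $C$ is large.

For the asymptotic statement, put
\[
E:=\log\frac{\log n}{\bar\eps\bar\delta}=o(\log n),\qquad\gamma:=(E/\log n)^{1/4}\to0.
\]
Then \eqref{eq:dimension} eventually holds and $D_0\to0$, so Theorem~\ref{thm:lower} gives the lower estimate. In Theorem~\ref{thm:upper}, take $\xi=\gamma^2\min\{\eps,r\delta\}$. We have $L=(1+o(1))\log n$ and $\ell_0=O(E)$, so $\ell_0/(\gamma^3L)=O(\gamma)$. Finally, \eqref{eq:Phi} gives
\[
\Phi(L,\bar\eps,\bar\delta)\le\frac{L}{\log n}\,\Phi(\log n,\bar\eps,\bar\delta),\qquad
\log n\le\sqrt{8D_0}\,\Phi(\log n,\bar\eps,\bar\delta).
\]
Substitution in \eqref{eq:upper} proves the upper estimate.
\end{proof}

\begin{remark}
The choice $\eps_m=r\delta_m$ recovers all output guarantees in the main theorem of \cite{Nguyen}, and $\eps_m=r\delta_m/L$ has the same order of cost. At a single tolerance in the asymptotic regime of item 3, the entire cost for $\eps=r\delta$ is $(1+o(1))\sqrt{M/(8\delta)}\log n$. This is half the Lanczos depth prescribed in \cite{Nguyen}, before any DCA step is counted.

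A sharper analysis of a DCA stage could not give this bound. For $b=0$ and $\delta\le M$, that stage cannot end until $S(x)\le\tau:=\delta^2r/(768M)$. Take $A=\operatorname{diag}(2\tau/r,M,\dots,M)$ and start at $re_1$. The residual starts at $2\tau$, and each DCA step multiplies it by at least $1-2\tau/(Mr)$. At least $192M^2/\delta^2$ steps are needed.
\end{remark}

\section{Discussion and Conclusions}

The cost of a global certificate is governed by the balance in \eqref{eq:Phi}. Reaching a window of width $D$ at the bottom of the spectrum costs $L/\sqrt{8D}$ products. Forcing a resolved Ritz value into that window costs a further $\sqrt{D/2}/\eps$. The decay estimate that locates this value also controls the linear term, so no separate primal iteration is needed.

The upper bounds hold in every dimension $n\ge3$. Optimality of the order is proved for polynomially large dimension, and optimality of the constant for superpolynomial dimension. We have not determined the complexity in smaller dimensions or for very small failure probabilities. The analysis counts products in exact arithmetic, and the finite-precision behavior of the extraction step remains to be studied.

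\appendix
\section{Construction of the Lower-Bound Nodes}\label{app:nodes}

We prove Lemma~\ref{lem:nodes} by taking quantiles of an explicit measure.

\subsection{The measure and the spacing}

For $0\le s\le c$, let $\omega_s$ be the arcsine probability measure on $[-\rho_s,\rho_s]$, where $\rho_s:=\sqrt{1-s^2}\ge\frac12$. Define
\[
\nu:=N\int_0^c\omega_s\,ds+(K-Nc)\,\omega_c.
\]
This is a positive measure of mass $K$. At $t\in(-1,1)$, its first summand has density
\[
\frac N\pi\int_0^{\min\{c,\sqrt{1-t^2}\}}\frac{ds}{\sqrt{1-t^2-s^2}}\in(0,N/2].
\]
The second summand vanishes unless $c=\sqrt{2\delta'}$. In that case it is supported in $[-1+\delta',1]$, because $\sqrt{1-2\delta'}\le1-\delta'$. Define $t_i\in[-1,1]$ by $\nu([-1,t_i])=i-1$. The density bound proves part (a).

\subsection{The potential}

The potential $\int\log|t-u|\,d\omega_s(u)$ equals $\log(\rho_s/2)$ for $|t|\le\rho_s$. For $|t|>\rho_s$ it exceeds that value by $\operatorname{arcosh}(|t|/\rho_s)$. On $[-1,1]$ the excess is at most $\operatorname{artanh}s\le s/(1-c^2)$. Thus
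\[
V(t):=\int\log\frac2{|t-u|}\,d\nu(u)
\]
has oscillation at most $(Kc-Nc^2/2)/(1-c^2)$ on $[-1,1]$.

\subsection{The discretization error}

Fix $i$ and put
\[
V_i:=\sum_{j\ne i}\log\frac2{|t_i-t_j|}=K\log2-\log|\pi_i|.
\]
The kernel is nonnegative and decreases with distance, and every cell $[t_j,t_{j+1}]$ has mass one. Comparing the integral over each cell with the value at its endpoint farther from $t_i$ gives $V_i\le V(t_i)$. Comparison with the nearer endpoint shows that the cells not adjacent to $t_i$ contribute at most $V_i$ to $V(t_i)$.

Each $\omega_s$ gives an interval $I$ mass at most $\sqrt{|I|/(2\rho_s)}\le\sqrt{|I|}$. Hence $\nu(I)\le k\sqrt{|I|}$, and each of the at most two adjacent cells contributes at most
\[
\int_0^\infty\min\bigl\{1,\ k\sqrt{2e^{-y}}\bigr\}\,dy=\log(2k^2)+2.
\]
Therefore $0\le V(t_i)-V_i\le\log(4e^4k^4)$ for every $i$. Combining this with the oscillation bound proves part (b). \qed

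\end{document}
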